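\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Key Entropy of One Perfectly Secret Bit\\ in Wiretap Channel II}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message is sent over $h$ noiseless channels, and a wiretapper reads one set of channels from a given family. Cheng, Yeung and Shum found the optimal key rate when $h$ is fixed and the message is long. We study the Shannon entropy of the key for short messages, under zero-error decoding and exact secrecy. The key may have any distribution and the channels any finite alphabets. If the message is one bit and the wiretapper reads any $t<h$ channels, the minimum key entropy is $h\phi(t/h)+O(\sqrt h)$, where $\phi(\alpha)$ is the binary entropy of $(1-\sqrt{1-\alpha^2})/2$. At $t=h/2$ this is about $0.3546h$ bits, whereas the rate region asks for one bit and a uniform key needs $h/2$ bits. More generally, we determine the minimum for one bit up to $o(h)$ for every family that is symmetric within a bounded number of classes of channels. The lower bounds hold for all families and all message sizes, and include a strong converse.
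\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ince} Shannon \cite{Shannon}, the cost of secrecy has been measured by the entropy of the key. In \textit{secret sharing} \cite{Blakley,Shamir} and in the \textit{wiretap channel II} of Ozarow and Wyner \cite{OW}, the key is private to the sender, and secrecy is possible because the wiretapper misses some channels. Entropy bounds on such keys were studied by Blundo, De Santis and Vaccaro \cite{BDV}.

Cheng, Yeung and Shum \cite{CYS} treated an \textit{arbitrary family of wiretap sets}, with an equivocation constraint for each set. They described the rate region by a linear program and attained it by linear block codes with uniform keys. They also showed that a stochastic encoder does not increase the message rate, leaving aside how much randomness such an encoder consumes. If any $t$ of the $h$ channels may be read, their region charges $t/(h-t)$ key bits for each message bit.

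This price is an average over a long message. For a single bit, a uniform key needs $t$ bits, by the classical support bound for null designs \cite{FP}. A support bound says little about entropy, so for a key of arbitrary distribution these results leave the whole range from $t/(h-t)$ to $t$.

One-bit secrets have also been studied under the name of \textit{bounded indistinguishability}. Bogdanov, Ishai, Viola and Williamson \cite{BIVW} related them to approximate degree, and Bogdanov, Guo and Komargodski \cite{BGK} bounded the size of the shares. By the polynomial method \cite{BBCMW}, a code that is secret against $t$ channels also resists $t/2$ quantum queries. For binary channels and $t\gg\sqrt h$, a lower bound of order $(t^2/h)\log(2h/t)$ on the key entropy can therefore be deduced from Kothari's algorithm for oracle identification \cite{Kothari}. We do not claim this order of magnitude as new.

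In this work we find the exact first-order key entropy of one bit, for the threshold family and for every family that is symmetric within a bounded number of classes of channels. To our knowledge, the constant was not known even in the threshold case. The converse covers nonlinear codes, stochastic encoders, and all capacities and block lengths. The matching code is a parity check whose key bits are biased and dependent. Thus the result measures how far the converse of \cite{CYS} can be raised for a one-bit message, and also how much is lost by insisting on a uniform key.

Section~\ref{sec:form} gives the model and the related results, and Section~\ref{sec:main} states the main theorems. We prove bounds valid for every $h$ in Section~\ref{sec:finite}; they settle the threshold case. The general formula is proved in Section~\ref{sec:general}. Section~\ref{sec:ext} treats imperfect secrecy and longer messages.

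\section{Problem Formulation and Related Results}\label{sec:form}

\subsection{Problem Formulation}

Logarithms and entropies are in base $2$, and $H_2$ is the binary entropy function. The model has the following parts.
\begin{itemize}
\item The set of channels is $\E=\{1,\dots,h\}$. Channel $i$ carries $Y_i$, which takes values in an arbitrary finite alphabet. In a block code, $Y_i$ is everything sent on that channel. We write $Y_J=(Y_i:i\in J)$ and $Y=Y_\E$.
\item The message $M$ is uniform on a finite set with at least two elements. The key $K$ is independent of $M$, is known only to the sender, and has an arbitrary distribution on a finite set.
\item The sender transmits $Y=f(M,K)$. The random choices of a stochastic encoder are counted as part of $K$.
\item The wiretap sets form a nonempty family $\A$ of proper subsets of $\E$. The threshold family $\A_{h,t}$ consists of all sets of size $t$, where $0\le t<h$.
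\end{itemize}

\begin{defi}
A code is \emph{perfect} if $H(M|Y)=0$ and $I(M;Y_I)=0$ for every $I\in\A$. The infimum of $H(K)$ over perfect codes with a one-bit message is denoted by $H^*(\A)$.
\end{defi}

A set $J\subseteq\E$ is a \textit{transversal} if it is contained in no wiretap set. Let $\T$ be the family of transversals and $\tau$ their least size.

\begin{defi}
A \emph{hiding pair} $(P,s)$ is a distribution $P$ of $Y$ together with a $\pm1$-valued function $s$ on its support, such that
\begin{equation}\label{eq:hide}
\Ex_P[s(Y)\,v(Y_J)]=0\quad\text{for every } J\notin\T \text{ and every function } v.
\end{equation}
\end{defi}

Take two messages of a perfect code, and let $P_0,P_1$ be the corresponding distributions of $Y$. Their supports are disjoint. Hence $P=(P_0+P_1)/2$ and the sign of $P_0-P_1$ form a hiding pair, and
\begin{equation}\label{eq:reduce}
H(P)=1+\tfrac12\big(H(P_0)+H(P_1)\big)\le 1+H(K).
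\end{equation}
All our converses are proved for hiding pairs.

\subsection{Related Results}

\subsubsection{Long Messages}
When every equivocation rate equals the message rate, the main theorem of \cite{CYS} reads as follows.

\begin{Theorem}[\cite{CYS}]\label{thm:cys}
Fix $h$, $\A$ and capacities $C_i$. A message rate $R_M$ and a key rate $R_K$ are achievable by block codes if and only if there are $r_i\in[0,C_i]$ with
\[
R_K\ge\sum_{i}r_i-R_M,\qquad \sum_{i\notin I}r_i\ge R_M\quad(I\in\A).
\]
\end{Theorem}

For $\A_{h,t}$, averaging the constraints gives $R_K\ge R_M\,t/(h-t)$.

\subsubsection{Uniform Keys}
The next statement is the null design bound of \cite{FP} in our setting. We recall the standard proof.

\begin{Theorem}\label{thm:unif}
The key of a perfect code takes at least $2^{\tau-1}$ values. For a one-bit message, $\tau-1$ uniform key bits suffice.
\end{Theorem}
\begin{proof}
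The function $sP$ is nonzero, and its marginals on all sets of size less than $\tau$ vanish. We show by induction that such a function has at least $2^\tau$ support points. This is trivial for $\tau=0$. For $\tau\ge1$ the function sums to zero, so two support points differ in some coordinate. Fixing that coordinate to either value leaves a function of the same kind with $\tau-1$ in place of $\tau$. This proves the claim, and each key accounts for at most two support points. Conversely, send additive shares of $M$ on a smallest transversal.
\end{proof}

\subsubsection{Sources of the Method}
The projections in Section~\ref{sec:conv1} and their property (\ref{eq:nest}) come from Belovs's reduction of the polynomial method to the adversary method \cite{Belovs}; we add weights to them. A parity times the square of a low-degree polynomial was used for secret sharing by Bogdanov, Mande, Thaler and Williamson \cite{BMTW}. Our choice of the polynomial rests on the Krawtchouk eigenvalue estimate familiar from \cite{MRRW}. The function $\phi$ appears in Wootters's entanglement formula \cite{Wootters} and, in another parametrization, in the nonlinear log-Sobolev inequality on the cube \cite{PS}. The new steps are the sharp passage from these projections to entropy over arbitrary alphabets, its exponential form, and its extension to several classes of channels.

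\section{The Minimum Key Entropy}\label{sec:main}

Define
\[
\phi(\rho)=H_2\Big(\frac{1-\sqrt{1-\rho^2}}{2}\Big)\quad(0\le\rho\le1),\qquad
\phi(\rho)=1+(\rho-1)\log e\quad(\rho>1).
\]
Given a partition of $\E$ into classes $\E_1,\dots,\E_g$ of sizes $n_1,\dots,n_g\ge1$, put
\begin{equation}\label{eq:Phi}
\Phi=\min_{J\in\T}\ \sum_{l=1}^g n_l\,\phi\Big(\frac{|J\cap\E_l|}{n_l}\Big).
\end{equation}
Note that $\Phi\le h$. We call $\A$ \textit{symmetric within the classes} if it is invariant under every permutation of $\E$ that preserves each class. Such a family may put any restriction on the numbers of channels read in the different classes.

\begin{Theorem}\label{thm:main}
For every $g$ and $\varepsilon>0$ there are $c>0$ and $h_0$ such that the following hold for every $\A$ and every partition into $g$ classes.
\begin{itemize}
\item[(a)] If $h\ge h_0$, every perfect code has $H(K)\ge\Phi-\varepsilon h$. Moreover, every set of at most $2^{\Phi-\varepsilon h}$ keys has probability at most $2^{-ch}$.
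\item[(b)] If $\A$ is symmetric within the classes, there is a perfect code for one bit with $H(K)\le\Phi+9\sqrt{gh}+g$. Its channels are binary, its encoder is linear, and the receiver recovers the key.
\end{itemize}
In particular, $H^*(\A)=\Phi+o(h)$ uniformly over families that are symmetric within a bounded number of classes.
\end{Theorem}

Before this theorem we prove the following bounds, which need no assumption on $h$.

\begin{Theorem}\label{thm:finite}
For every $\A$ and every perfect code, there is a point $(r_1,\dots,r_h)$ in the convex hull of the indicator vectors of the transversals such that
\begin{equation}\label{eq:conv}
H(K)\ \ge\ \sum_{i=1}^h\phi(r_i)-1\ \ge\ h\,\phi(\tau/h)-1.
\end{equation}
For the threshold family,
\begin{equation}\label{eq:sandwich}
h\,\phi\Big(\frac{t+1}{h}\Big)-1\ \le\ H^*(\A_{h,t})\ \le\ h\,\phi\Big(\frac{t+6\sqrt h}{h}\Big).
\end{equation}
\end{Theorem}

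The bound (\ref{eq:conv}) has the shape of Theorem~\ref{thm:cys} at $R_M=1$. The fractional covering constraints are replaced by their integer hull, and the cost $r_i$ by $\phi(r_i)$. There is no conflict between the two theorems, since (\ref{eq:conv}) does not grow with the block length.

\section{Bounds for Every Number of Channels}\label{sec:finite}

\subsection{Converse}\label{sec:conv1}

\begin{lemma}\label{lem:phi}
The function $\phi$ is convex, $\phi(0)=0$, and $0<\phi'(\rho)\le\log e$ for $\rho>0$.
\end{lemma}
\begin{proof}
For $\rho=1/\cosh x$ with $x>0$, differentiation gives $\phi'(\rho)=(x/\sinh x)\log e$. This increases from $0$ to $\log e$ as $\rho$ goes from $0$ to $1$.
\end{proof}

For a probability vector $p$, let $\lambda(p)$ be the largest eigenvalue of
\[
X(p)=\sqrt p\,\sqrt p^{\,\mathsf T}-\operatorname{diag}(p).
\]
This matrix has trace zero and at most one positive eigenvalue. Hence $0\le\lambda(p)\le1$, and the negative eigenvalues sum to $-\lambda(p)$. Inequalities between symmetric operators are in the semidefinite order.

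\begin{lemma}\label{lem:split}
Let $\psi=\sum_a\psi_a\ne0$ be a sum of orthogonal vectors, let $p_a=\|\psi_a\|^2/\|\psi\|^2$, and let $0\le W\le1$. Then
\[
\sum_a\ip{\psi_a}{W\psi_a}\le\ip{\psi}{W\psi}+\lambda(p)\|\psi\|^2 .
\]
\end{lemma}
\begin{proof}
Discard the zero vectors, and let $W'$ be the matrix of $W$ in the orthonormal system $\psi_a/\|\psi_a\|$. Then $0\le W'\le1$, and
$\sum_a\ip{\psi_a}{W\psi_a}-\ip{\psi}{W\psi}=-\|\psi\|^2\operatorname{tr}(W'X(p))\le\lambda(p)\|\psi\|^2$.
\end{proof}

The next inequality is an equality for binary $p$. It is the reason why large alphabets do not help.

\begin{lemma}\label{lem:scalar}
Every probability vector satisfies $H(p)\ge\phi(2\lambda(p))$.
\end{lemma}
\begin{proof}
The claim is trivial for a point mass. Otherwise $\lambda=\lambda(p)>0$. An eigenvector $v$ satisfies $(\lambda+p_a)v_a=\sqrt{p_a}\ip{\sqrt p}{v}$, so $\ip{\sqrt p}{v}\ne0$ and
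\begin{equation}\label{eq:secular}
\sum_a\frac{p_a}{\lambda+p_a}=1 .
\end{equation}
Let $p_1$ be the largest entry, $\mu=1-p_1$, and $\lambda_0=\sqrt{p_1\mu}$. Then $H_2(\mu)=\phi(2\lambda_0)$. The left side of (\ref{eq:secular}) is at least $1/(\lambda+p_1)$, so $\lambda\ge\mu$.

The terms of (\ref{eq:secular}) with $a\ge2$ sum to $\lambda/(\lambda+p_1)$. Subtracting $\sum_{a\ge2}p_a/(\lambda+\mu)=\mu/(\lambda+\mu)$ and clearing denominators gives
\begin{equation}\label{eq:ident}
\lambda^2-\lambda_0^2=(\lambda+p_1)\sum_{a\ge2}\frac{p_a(\mu-p_a)}{\lambda+p_a}.
\end{equation}
In particular $\lambda\ge\lambda_0$. It follows that
\[
(\lambda+\mu)(\lambda+\lambda_0)-2\mu(\lambda+p_1)=(\lambda-\lambda_0)(\lambda+2\lambda_0-\mu)\ge0 .
\]
For $a\ge2$ we have $p_a\le\mu\le\lambda$, and therefore
\[
\frac{\lambda+p_1}{\lambda+\lambda_0}\le\frac{\lambda+\mu}{2\mu}\le\frac{\lambda+p_a}{\mu+p_a}.
\]
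Insert this in (\ref{eq:ident}) and use $\ln x\ge2(x-1)/(x+1)$ for $x\ge1$:
\[
\lambda-\lambda_0\le\sum_{a\ge2}p_a\frac{\mu-p_a}{\mu+p_a}\le\frac12\sum_{a\ge2}p_a\ln\frac{\mu}{p_a}.
\]
By Lemma~\ref{lem:phi},
\[
H(p)=H_2(\mu)+\sum_{a\ge2}p_a\log\frac{\mu}{p_a}\ge\phi(2\lambda_0)+2(\lambda-\lambda_0)\log e\ge\phi(2\lambda).\qedhere
\]
\end{proof}

Let $P$ be a finite measure on a product of finite alphabets. We work in the real space $L^2(P)$. For a string $z$, let $\one_z$ be the indicator of the event that $Y$ begins with $z$. The empty string gives the constant function $\one$.

Fix weights $w_i\ge0$ and write $w(J)=\sum_{i\in J}w_i$. For real $k\ge0$, let $\Pi_k$ be the orthogonal projection onto the span of all functions of $Y_J$ with $w(J)\le k$. Let $\Pi_k^i$ be the projection onto the span of all functions of $Y_{J\cup\{i\}}$ with $w(J)\le k$. Both equal the identity for large $k$, and
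\begin{equation}\label{eq:nest}
\Pi_k\le\Pi_k^i\le\Pi_{k+w_i}.
\end{equation}
Multiplication by a function of $Y_i$ is symmetric and preserves the range of $\Pi^i_k$. Hence it commutes with $\Pi_k^i$.

\begin{lemma}\label{lem:cover}
Let $(P,s)$ be a hiding pair, and put $\rho_i=2\,\Ex\,\lambda(P_{Y_i|Y_1,\dots,Y_{i-1}})$. For all weights $w_i\ge0$,
\[
\sum_iw_i\rho_i\ \ge\ \tau_w:=\min_{J\in\T}w(J).
\]
\end{lemma}
\begin{proof}
Let $N=\int_0^\infty(1-\Pi_k)\,dk$ and $N_i=\int_0^\infty(1-\Pi^i_k)\,dk$. We estimate $\sum_y\ip{\one_y}{N\one_y}$ from both sides, where $y$ runs over strings of length $h$.

By (\ref{eq:nest}),
\[
0\le N-N_i\le\int_0^\infty(\Pi_{k+w_i}-\Pi_k)\,dk=\int_0^{w_i}(1-\Pi_k)\,dk\le w_i .
\]
Let $z$ have length $i-1$ and positive probability. Then $\one_z=\sum_a\one_{za}$ is an orthogonal sum. Since $N_i$ commutes with functions of $Y_i$, we have $\ip{\one_z}{N_i\one_z}=\sum_a\ip{\one_{za}}{N_i\one_{za}}$. Lemma~\ref{lem:split}, applied to $N-N_i$ after scaling, gives
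\[
\sum_a\ip{\one_{za}}{N\one_{za}}\le\ip{\one_z}{N\one_z}+w_i\,P(z)\,\lambda(P_{Y_i|z}).
\]
Sum over $z$ and $i$. As $N\one=0$,
\begin{equation}\label{eq:up}
\sum_y\ip{\one_y}{N\one_y}\le\frac12\sum_iw_i\rho_i .
\end{equation}

Now regard $s$ as a multiplication operator. If $w(J)+w(J')<\tau_w$, then $J\cup J'\notin\T$. By (\ref{eq:hide}), the projections $\Pi_k$ and $s\Pi_{k'}s$ thus have orthogonal ranges whenever $k+k'<\tau_w$. Since $\Pi_k$ has finitely many jumps, $\Pi_k+s\Pi_{\tau_w-k}s\le1$ for almost all $k\in[0,\tau_w]$. Therefore
\[
N+sNs\ge\int_0^{\tau_w}\big(2-\Pi_k-s\Pi_{\tau_w-k}s\big)\,dk\ge\tau_w .
\]
As $s\one_y=\pm\one_y$, we get $2\ip{\one_y}{N\one_y}\ge\tau_wP(y)$. Summing over $y$ and comparing with (\ref{eq:up}) proves the lemma.
\end{proof}

We can now prove (\ref{eq:conv}). By Lemma~\ref{lem:cover} and the separating hyperplane theorem, $(\rho_i)$ dominates coordinatewise some point $(r_i)$ in the convex hull of the transversals. The chain rule, Lemma~\ref{lem:scalar} and Jensen's inequality give
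\[
H(P)=\sum_iH(Y_i|Y_1,\dots,Y_{i-1})\ge\sum_i\phi(\rho_i)\ge\sum_i\phi(r_i)\ge h\phi(\tau/h),
\]
where the last step uses $\sum_ir_i\ge\tau$. Together with (\ref{eq:reduce}), this is (\ref{eq:conv}). For $\A_{h,t}$ we have $\tau=t+1$, which gives the left side of (\ref{eq:sandwich}).

\subsection{Achievability}\label{sec:ach1}

Let $n=h-1$. The key is a string in $\{0,1\}^n$, and the encoder is
\begin{equation}\label{eq:code}
Y_i=K_i\quad(1\le i\le n),\qquad Y_h=M\oplus K_1\oplus\dots\oplus K_n .
\end{equation}
The receiver recovers both $M$ and $K$. Only the distribution of $K$ remains to be chosen.

\begin{lemma}\label{lem:code}
For $0\le t<h$, there is a distribution of $K$ that makes (\ref{eq:code}) perfect for $\A_{h,t}$ and has $H(K)\le h\phi\big((t+6\sqrt h)/h\big)$.
\end{lemma}
\begin{proof}
If $t=0$, take $K$ constant. If $t+6\sqrt h\ge h$, take $K$ uniform. Otherwise put $D=\lfloor(n-t)/2\rfloor$ and $L=\lfloor\sqrt n\rfloor$, so that $6\le L\le D$. Write $\chi_J(x)=(-1)^{\sum_{i\in J}x_i}$. The functions
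\[
\kappa_j=\binom nj^{-1/2}\sum_{|J|=j}\chi_J
\]
are orthonormal under the uniform distribution on $\{0,1\}^n$. Define
\[
a_k=\sqrt{\frac2{L+1}}\,\sin\frac{\pi k}{L+1},\qquad u=\sum_{k=1}^La_k\kappa_{D-L+k},\qquad \Pr[K=x]=2^{-n}u(x)^2 .
\]
This is a distribution because $\sum_ka_k^2=1$.

The polynomial $u^2$ has degree at most $2D\le n-t$. Hence $\Ex[\chi_{\{1,\dots,n\}}(K)\chi_J(K)]=0$ whenever $|J|\le t-1$. So the parity of $K$ is uniform and independent of any $t-1$ key bits, and a wiretap set containing channel $h$ learns nothing. Any other wiretap set sees only key bits.

It remains to bound the entropy. By symmetry, $\theta=\Ex(-1)^{K_i}$ does not depend on $i$. We have
\[
\Big(\sum_i\chi_{\{i\}}\Big)\kappa_j=b_j\kappa_{j+1}+b_{j-1}\kappa_{j-1},\qquad b_j=\sqrt{(j+1)(n-j)},
\]
and so $n\theta=2\sum_{k=1}^{L-1}a_ka_{k+1}b_{D-L+k}$. Here $4b_j^2=(n+1)^2-(n-1-2j)^2$, and the indices that occur satisfy $0\le n-1-2j\le t+2L-2\le n$. Also $\sum_ka_ka_{k+1}=\cos\frac{\pi}{L+1}$. Therefore
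\[
\theta\ge\sqrt{1-\Big(\frac{t+2L-2}{n}\Big)^2}\,\cos\frac\pi{L+1},
\]
which implies
\[
\sqrt{1-\theta^2}\le\frac{t+2L-2}{n}+\frac{\pi}{L+1}\le\frac{t-1+6\sqrt n}{n}\le\frac{t+6\sqrt h}{h}.
\]
The last step uses $t-1+6\sqrt n\le n$. Finally, $H(K)\le nH_2\big((1-\theta)/2\big)=n\phi(\sqrt{1-\theta^2})$.
\end{proof}

This completes the proof of Theorem~\ref{thm:finite}.

\begin{corol}
Uniformly in $t$, we have $H^*(\A_{h,t})=h\phi(t/h)+O(\sqrt h)$. If $t/\sqrt h\to\infty$ and $t/h\to0$, then
\[
H^*(\A_{h,t})=(1+o(1))\,\frac{t^2}{2h}\log\frac ht .
\]
\end{corol}
\begin{proof}
Use (\ref{eq:sandwich}), Lemma~\ref{lem:phi}, and $\phi(\rho)\sim\frac12\rho^2\log(1/\rho)$ as $\rho\to0$.
\end{proof}

For $h=t^2$, Lemma~\ref{lem:code} gives a key of entropy $O(\log t)$, while a uniform key needs $t$ bits by Theorem~\ref{thm:unif}.

\section{The General Formula}\label{sec:general}

The convex hull in (\ref{eq:conv}) can lose a constant factor. Suppose that there are two classes of $n$ channels and that the wiretapper reads a fraction $\alpha\in(0,1)$ of each. Then (\ref{eq:conv}) gives about $2n\phi(\alpha/2)$, which is less than $\Phi\approx n\phi(\alpha)$. To prove Theorem~\ref{thm:main}, we replace the average in (\ref{eq:up}) by an exponential moment, and then treat the classes one at a time.

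\subsection{Converse}

From now on all weights equal $1$.

\begin{lemma}\label{lem:approx}
For $\beta,\delta\in(0,1)$ there is $c>0$ with the following property. For every finite measure $P$ on a product of $n$ finite alphabets, and every set $S$ of at most $2^{n\phi(\beta)}$ strings,
\[
\sum_{y\in S}\big\|(1-\Pi_{(\beta+\delta)n/2})\one_y\big\|^2\le2^{-cn}\|\one\|^2 .
\]
\end{lemma}
\begin{proof}
Put $\sigma=\phi'(\beta)\ln2$ and $B=\beta-\phi(\beta)/\phi'(\beta)$. By Lemma~\ref{lem:phi}, $\sigma>0$ and $B\ge0$. Lemma~\ref{lem:scalar}, the tangent to $\phi$ at $\beta$, and Gibbs' inequality show that all probability vectors $p,q$ satisfy
\begin{equation}\label{eq:gibbs}
2\lambda(p)\le B+\frac1\sigma\sum_ap_a\ln\frac1{q_a}.
\end{equation}

We first truncate the logarithm. Choose $\Gamma$ with $4\sqrt{2\sigma/\Gamma}\le\delta/4$, and let $\ell_a=\min\{\ln(1/q_a),\Gamma\}$. We claim that
\begin{equation}\label{eq:trunc}
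2\lambda(p)\le B+\frac\delta4+\frac1\sigma\sum_ap_a\ell_a .
\end{equation}
Let $\xi$ be the $p$-probability of $\{a:\ell_a=\Gamma\}$. If $\xi\ge2\sigma/\Gamma$, the right side is at least $2$ and the claim holds. Otherwise let $p'$ be $p$ conditioned on $\ell_a<\Gamma$, and split $X(p)$ into blocks accordingly. One diagonal block is $(1-\xi)X(p')$, the other is at most $\xi$, and the off-diagonal block has norm at most $\sqrt\xi$. Thus $\lambda(p)\le(1-\xi)\lambda(p')+2\sqrt\xi$. Applying (\ref{eq:gibbs}) to $p'$ proves (\ref{eq:trunc}).

Choose $\eta>0$ so small that, with $\theta=\eta/(2\sigma)$,
\begin{equation}\label{eq:eta}
\theta^2\Gamma^2\le\eta\delta/8,\qquad(\beta+\delta)\ln(1+\eta)>(\beta+\delta/2)\eta .
\end{equation}
Since $q_a^\theta\le e^{-\theta\ell_a}\le1-\theta\ell_a+\theta^2\Gamma^2$, inequality (\ref{eq:trunc}) gives
\begin{equation}\label{eq:step}
\sum_ap_aq_a^\theta+\eta\lambda(p)\le\Lambda:=e^{\eta(B+\delta/2)/2}
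\end{equation}
for all $p$ and $q$, on every alphabet.

Let $G=1+\sum_{k=0}^\infty\eta(1+\eta)^k(1-\Pi_k)$. This operator is $1$ on the constants and $(1+\eta)^k$ on the range of $\Pi_k-\Pi_{k-1}$. Define $G_i$ by the same sum with $\Pi_k^i$. By (\ref{eq:nest}), $G_i\le G\le(1+\eta)G_i$. Hence
\[
G=G_i^{1/2}(1+\eta W_i)G_i^{1/2}\qquad\text{with } 0\le W_i\le1 .
\]

Assume $S\ne\emptyset$. Let $z$ be a prefix of length $i-1$ of a string in $S$. Let $q$ be the conditional distribution of the next symbol under the uniform distribution on $S$. The vectors $\psi_a=G_i^{1/2}\one_{za}$ are orthogonal, because $G_i$ commutes with functions of $Y_i$. Let $\psi$ and $p$ be as in Lemma~\ref{lem:split}. By that lemma, $q_a^\theta\le1$, and (\ref{eq:step}),
\begin{align*}
\sum_aq_a^\theta\ip{\one_{za}}{G\one_{za}}
&\le\Big(\sum_ap_aq_a^\theta+\eta\lambda(p)\Big)\|\psi\|^2+\eta\ip{\psi}{W_i\psi}\\
&\le\Lambda\ip{\one_z}{G\one_z}.
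\end{align*}
If $\psi=0$, the resulting inequality is trivial. Along each string of $S$ the conditional probabilities multiply to $1/|S|$, so iteration yields
\[
\sum_{y\in S}\ip{\one_y}{G\one_y}\le|S|^\theta\Lambda^n\|\one\|^2\le e^{n\eta(\beta+\delta/2)/2}\|\one\|^2 .
\]
Here we used $|S|^\theta\le e^{n\eta(\beta-B)/2}$. Finally, $G\ge(1+\eta)^k(1-\Pi_k)$ for every real $k\ge0$. Take $k=(\beta+\delta)n/2$ and use (\ref{eq:eta}).
\end{proof}

\begin{lemma}\label{lem:strong}
For every $g$ and $\varepsilon>0$ there are $c>0$ and $h_0$ such that the following holds for $h\ge h_0$. For every $\A$, every partition into $g$ classes, and every hiding pair $(P,s)$, each set $S$ with $|S|\le2^{\Phi-\varepsilon h}$ has $P(S)\le2^{-ch}$.
\end{lemma}
\begin{proof}
Assume $S\neq\emptyset$, and fix $\delta\le\min\{\varepsilon/4,1/2\}$ with $1/\delta$ an integer. Write $y=(y^1,\dots,y^g)$ according to the classes. Let $q_l(y)$ be the conditional probability of $y^l$ given $y^1,\dots,y^{l-1}$ under the uniform distribution on $S$. Then $\sum_l\log(1/q_l(y))=\log|S|$ for $y\in S$.

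Let $\beta_l(y)$ be the least $\beta\in\{\delta,2\delta,\dots,1-\delta\}$ with $n_l\phi(\beta)\ge\log(1/q_l(y))$, or $1$ if there is none. In both cases,
\begin{equation}\label{eq:grid}
n_l\phi(\beta_l(y)-\delta)\le\log(1/q_l(y)).
\end{equation}
The vector $(\beta_1,\dots,\beta_g)$ splits $S$ into at most $\delta^{-g}$ nonempty parts. Fix one part $S'$.

Call class $l$ \textit{full} if $\beta_l=1$ or $n_l\le\delta h/g$. Put $t_l=n_l$ for a full class, and $t_l=(\beta_l+\delta)n_l$ otherwise. By (\ref{eq:grid}) and Lemma~\ref{lem:phi},
\[
\sum_ln_l\phi(t_l/n_l)\le\log|S|+2\delta h\log e+\delta h<\Phi .
\]
By the definition of $\Phi$,
\begin{equation}\label{eq:safe}
|J\cap\E_l|\le t_l\ \text{ for all } l\quad\Longrightarrow\quad J\notin\T .
\end{equation}

For each prefix $z=(y^1,\dots,y^l)$ of a string in $S'$, we construct an approximation $v_z$ of $\one_z$. For the empty prefix take $v_z=\one$. Suppose that $z$ covers $l-1$ classes, and let $x$ run over its continuations in $S'$ by one class. Write $\iota_x$ for the indicator of $Y_{\E_l}=x$. We set $v_{zx}=v_zu_{zx}$, with $u_{zx}$ chosen as follows.

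If class $l$ is full, take $u_{zx}=\iota_x$. Otherwise each continuation has conditional probability at least $2^{-n_l\phi(\beta_l)}$, so there are at most $2^{n_l\phi(\beta_l)}$ of them. Apply Lemma~\ref{lem:approx} to the marginal on $\E_l$ of the measure $v_z^2P$. It gives functions $u_{zx}$, each a sum of functions of at most $t_l/2$ channels of $\E_l$. In both cases, with norms in $L^2(P)$,
\begin{equation}\label{eq:err}
\sum_x\|v_z(\iota_x-u_{zx})\|^2\le\zeta^2\|v_z\|^2,\qquad\zeta^2=2^{-c_0\delta h/g},
\end{equation}
where $c_0$ is the least constant of Lemma~\ref{lem:approx} over the finitely many values of $\beta$.

Let $\Delta_l^2=\sum_z\|\one_z-v_z\|^2$, summed over the prefixes that cover $l$ classes. We have
\[
\one_{zx}-v_{zx}=(\one_z-v_z)\iota_x+v_z(\iota_x-u_{zx}).
\]
The $\iota_x$ have disjoint supports and $\sum_z\|\one_z\|^2\le1$. So the triangle inequality and (\ref{eq:err}) give $\Delta_l\le\Delta_{l-1}+\zeta(1+\Delta_{l-1})$. As $\Delta_0=0$, we obtain $\Delta_g\le(1+\zeta)^g-1\le2^g\zeta$.

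For $y\in S'$, the function $v_y^2$ is a sum of functions of $Y_J$ with $|J\cap\E_l|\le t_l$ for all $l$. By (\ref{eq:safe}) and (\ref{eq:hide}), $\Ex_P[sv_y^2]=0$. Thus the restrictions of $v_y$ to $\{s=1\}$ and to $\{s=-1\}$ have the same norm, say $b$. Since $\one_y$ vanishes on one of these sets,
\[
\|\one_y-v_y\|^2\ge\big(\sqrt{P(y)}-b\big)^2+b^2\ge P(y)/2 .
\]
Hence $P(S')\le2\Delta_g^2$. Summing over the parts gives $P(S)\le2(4/\delta)^g\,2^{-c_0\delta h/g}$, which proves the lemma.
\end{proof}

To obtain Theorem~\ref{thm:main}(a), we may assume $\Phi\ge\varepsilon h$. Apply Lemma~\ref{lem:strong} with $\varepsilon/2$ to the hiding pair of two messages. At most $2^{\Phi-\varepsilon h/2}$ strings have probability at least $2^{-(\Phi-\varepsilon h/2)}$, so
\begin{equation}\label{eq:ent}
H(P)\ge(1-2^{-ch})(\Phi-\varepsilon h/2).
\end{equation}
With (\ref{eq:reduce}) and $\Phi\le h$, this gives $H(K)\ge\Phi-\varepsilon h$ for large $h$.

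Next let $\mathcal K_0$ be a set of at most $2^{\Phi-\varepsilon h}$ keys. Let $S$ consist of the encodings of the two messages under these keys. For large $h$ we have $|S|\le2|\mathcal K_0|\le2^{\Phi-\varepsilon h/2}$, and so $\Pr[K\in\mathcal K_0]\le P(S)\le2^{-ch}$.

\subsection{Achievability}

Let $J$ attain the minimum in (\ref{eq:Phi}), and put $t_l=|J\cap\E_l|$. Every wiretap set $I$ has $|I\cap\E_l|<t_l$ for some $l$. Otherwise a permutation within the classes would carry $I$ to a wiretap set containing $J$.

Split $M$ into additive shares $M_l$, one for each class with $t_l\ge1$. This uses at most $g-1$ uniform key bits. Send $M_l$ on $\E_l$ by the code of Lemma~\ref{lem:code} with threshold $t_l-1$, using independent keys. Send zeros on the remaining classes.

If $|I\cap\E_l|<t_l$, the symbols read in $\E_l$ are independent of the tuple formed by all the shares and the keys of the other classes. The shares other than $M_l$ are jointly independent of $M$. So the code is perfect. Its encoder is linear, and the receiver recovers every share and every key. By Lemma~\ref{lem:phi},
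\[
H(K)\le g+\sum_l\Big(n_l\phi(t_l/n_l)+6\sqrt{n_l}\log e\Big)\le\Phi+9\sqrt{gh}+g .
\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Imperfect Secrecy and Longer Messages}\label{sec:ext}

The model of \cite{CYS} allows the wiretapper some information. The \textit{leakage} of a code is $\max_{I\in\A}I(M;Y_I)$. The next theorem says when leakage removes the linear cost.

\begin{Theorem}\label{thm:leak}
Consider codes for one bit with zero-error decoding, as $h\to\infty$.
\begin{itemize}
\item[(a)] For a bounded number of classes, leakage at most $16^{-h}$ still forces $H(K)\ge\Phi-o(h)$.
\item[(b)] Fix $\alpha\in(0,1)$, let $t=\lfloor\alpha h\rfloor$, and let $0<\varepsilon_h\le1$. Codes for $\A_{h,t}$ with leakage at most $\varepsilon_h$ and $H(K)=o(h)$ exist if and only if $\log(1/\varepsilon_h)=o(h)$.
\end{itemize}
\end{Theorem}
\begin{proof}
Let the leakage be at most $\varepsilon_h$, and put $\nu=(P_0-P_1)/2$, so that $|\nu|=P$. By Pinsker's inequality, the marginal of $\nu$ on any $J\notin\T$ has $\ell_1$ norm at most $\sqrt{2\varepsilon_h}$.

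Let $T_i$ act on signed measures by resetting coordinate $i$ to a fixed symbol. Then $\nu=\sum_J\nu^J$, where
\[
\nu^J=\prod_{i\in J}(1-T_i)\prod_{i\notin J}T_i\,\nu .
\]
The marginal of $\nu^J$ vanishes on every set that does not contain $J$. Hence $\nu'=\sum_{J\in\T}\nu^J$ has zero marginal on every set outside $\T$, and
\[
\|\nu-\nu'\|_1\le\omega:=\sqrt{2\varepsilon_h}\sum_{J\notin\T}2^{|J|}.
\]
Suppose that $\omega\to0$. Then $|\nu'|/\|\nu'\|_1$ and the sign of $\nu'$ form a hiding pair. Every set $S$ as in Lemma~\ref{lem:strong} therefore has $P(S)\le(1+\omega)2^{-ch}+\omega=o(1)$. As in (\ref{eq:ent}), $H(K)\ge\Phi-o(h)$. Since $\sum_J2^{|J|}=3^h$, this proves (a).

For necessity in (b), suppose that $\varepsilon_h\le2^{-\gamma h}$ for some $\gamma>0$ and infinitely many $h$. Choose $0<\beta\le\min\{\alpha,1/2\}$ with $H_2(\beta)+\beta<\gamma/2$. Apply the argument above to $\A_{h,\lfloor\beta h\rfloor}$ with one class. Along these $h$ we have $\omega\to0$, and so $H(K)\ge h\phi(\beta)-o(h)$.

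For sufficiency, let $m$ be the least integer with $2\alpha^m\le\varepsilon_h$. Draw $L=\lceil3h\alpha^{-m}\rceil$ sets independently, each formed by $m$ independent uniform choices of a channel. By the Chernoff bound, a given wiretap set contains more than $2\alpha^mL$ of them with probability at most $e^{-h}$. There are at most $2^h$ wiretap sets, so some list is good for all of them. The encoder chooses a uniform member $U$ of this list, sends additive shares of $M$ on $U$, and sends zeros elsewhere. Then
\[
I(M;Y_I)\le I(M;Y_I|U)=\Pr[U\subseteq I]\le\varepsilon_h ,
\]
and $H(K)\le\log L+m=O(\log(h/\varepsilon_h))$.
\end{proof}

Finally, we let the message grow with the number of channels, as in \cite{OW}. For $Rh$ message bits, the key per channel in Theorem~\ref{thm:cys} tends to zero with $R$. Under exact secrecy the true value does not.

\begin{Theorem}\label{thm:long}
Fix $\alpha\in(0,1)$ and let $t=\lfloor\alpha h\rfloor$. Every perfect code for $\A_{h,t}$ has $H(K)\ge h\phi(\alpha)-1$, whatever the size of the message. If $\alpha<1/2$, then for every $\varepsilon>0$ there is $R>0$ such that, for all large $h$, some perfect code on binary channels carries at least $Rh$ bits with $H(K)\le(\phi(2\alpha)+\varepsilon)h$.
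\end{Theorem}
\begin{proof}
The lower bound follows from (\ref{eq:conv}). For the upper bound, choose $\alpha'\in(2\alpha,1)$ and an integer $b$ such that $\phi(\alpha'+6/\sqrt b)+1/b\le\phi(2\alpha)+\varepsilon$. Choose $\gamma$ with $\alpha/\alpha'<\gamma<1/2$, and form $L=\lfloor h/b\rfloor$ disjoint blocks of $b$ channels.

By the Gilbert--Varshamov bound, there is a binary linear code of length $L$, minimum distance greater than $\gamma L$, and dimension $(1-H_2(\gamma)-o(1))L$. Let $Q$ be its generator matrix. Following \cite{OW}, choose $Z\in\{0,1\}^L$ uniformly subject to $QZ=M$. This takes at most $L$ key bits. Any set of at most $\gamma L$ bits of $Z$ is independent of $M$, since it supports no nonzero combination of the rows of $Q$.

Send $Z_j$ on block $j$ by Lemma~\ref{lem:code} with threshold $\lfloor\alpha'b\rfloor$, using independent keys. For large $h$, the wiretapper exceeds this threshold in at most $\alpha h/(\alpha'b)\le\gamma L$ blocks. The distribution of the symbols read in the other blocks does not depend on $Z$. So the code is perfect, and $H(K)\le L+Lb\,\phi(\alpha'+6/\sqrt b)$. Any positive $R<(1-H_2(\gamma))/b$ will do.
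\end{proof}

For small $\alpha$ we have $\phi(2\alpha)<\alpha$. By Theorem~\ref{thm:unif}, nonuniform keys then beat all uniform keys at positive message rate as well.

\section{Conclusion}

We have determined, to first order, the key entropy of one perfectly secret bit for every wiretap family that is symmetric within a bounded number of classes. In the threshold case with a fixed read fraction $\alpha\in(0,1)$, it grows like $\phi(\alpha)h$, strictly between the bound given by the rate region and the cost of a uniform key. Two questions are not settled here. For families without symmetry, we do not know a formula for $H^*(\A)$. For messages with three or more values, we have not shown that the constant $\phi(\alpha)$ is attained; Theorem~\ref{thm:long} gives $\phi(2\alpha)$ when $\alpha<1/2$.

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.
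\bibitem{Blakley} G. R. Blakley, ``Safeguarding cryptographic keys,'' in \emph{Proc. National Computer Conference}, 1979.
\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, 1979.
\bibitem{OW} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol. 63, 1984.
\bibitem{BDV} C. Blundo, A. De Santis, and U. Vaccaro, ``Randomness in distribution protocols,'' \emph{Inform. and Comput.}, vol. 131, 1996.
\bibitem{CYS} F. Cheng, R. W. Yeung, and K. W. Shum, ``Imperfect secrecy in wiretap channel II,'' arXiv:1202.0859.
\bibitem{FP} P. Frankl and J. Pach, ``On the number of sets in a null $t$-design,'' \emph{European J. Combin.}, vol. 4, 1983.
\bibitem{BIVW} A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, ``Bounded indistinguishability and the complexity of recovering secrets,'' in \emph{Proc. CRYPTO}, 2016.
\bibitem{BGK} A. Bogdanov, S. Guo, and I. Komargodski, ``Threshold secret sharing requires a linear-size alphabet,'' \emph{Theory of Computing}, vol. 16, 2020.
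\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{Kothari} R. Kothari, ``An optimal quantum algorithm for the oracle identification problem,'' arXiv:1311.7685.
\bibitem{Belovs} A. Belovs, ``A direct reduction from the polynomial to the adversary method,'' arXiv:2301.10317.
\bibitem{BMTW} A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson, ``Approximate degree, secret sharing, and concentration phenomena,'' in \emph{Proc. APPROX/RANDOM}, 2019.
\bibitem{MRRW} R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, 1977.
\bibitem{Wootters} W. K. Wootters, ``Entanglement of formation of an arbitrary state of two qubits,'' \emph{Phys. Rev. Lett.}, vol. 80, 1998.
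\bibitem{PS} Y. Polyanskiy and A. Samorodnitsky, ``Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube,'' arXiv:1606.07491.
\end{thebibliography}
\end{document}
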